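# Trainable deep quantum circuits live on small representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep variational circuit over a compact Lie group is known to avoid barren plateaus when its input state and observable overlap suitably on invariant subspaces of polynomial dimension. We prove that, in operator space, such an overlap is also necessary. The result holds for every compact connected group, state and bounded observable, provided that the gate generators have a bounded number of distinct eigenvalues. This covers all Pauli rotations and all gates on a bounded number of qubits. The key inequality is $\sum_\mu d_\mu^{\gamma}w_\mu\le\|\mathcal M\|^2$, where $w_\mu$ is the weight of the cost function on an irreducible representation of dimension $d_\mu$. The exponent $\gamma>0$ depends on neither the group nor the number of qubits. We deduce a necessary and sufficient condition for trainability that needs a $2$-design on only one side of the differentiated gate. Necessity fails once the number of eigenvalues may grow, however slowly.

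## 1 Introduction

Gradient-based training of a parameterized quantum circuit requires derivatives that can be resolved with polynomially many measurements. On a barren plateau their variance is exponentially small in the number $n$ of qubits [2]. We call a circuit *trainable* in a given parameter if the variance is at least $1/\mathrm{poly}(n)$, and we ask which deep circuits have this property.

Larocca et al. [3] conjectured that the answer is governed by the dynamical Lie algebra. Exact formulas confirm this when the observable or the state lies in the algebra [4, 5]. Arbitrary states and observables were treated by Diaz et al. [6] for matchgates. Alcântara, Morais and Chaves [7] then decomposed the variance of the cost function over the irreducible representations of a general compact group.

Our starting point is the work of Xie, Szpankowski and Grama [1] on the variance of the gradient. Their main theorem is a sufficient condition for trainability. It requires $2$-designs on both sides of the gate, and it requires the tensor squares of the state and the observable to concentrate on the copies of one irreducible representation. Their upper bound can be inverse-polynomial when the variance is zero, and they ask for bounds close to the true value.

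The missing direction is necessity. Cerezo et al. [8] argue, case by case, that the standard trainable models live in polynomially large subspaces of operator space. Monbroussou et al. [9] find indications that large representations can carry signal in bosonic circuits. The variance formulas alone do not settle the matter. They bound the contribution of a representation of dimension $d$ by a product of Hilbert–Schmidt norms divided by $d$ [7]. In the worst case this gives $2^n\|\mathcal M\|^2/d$, which is vacuous for $d\le2^n$. Better estimates exist for particular families, such as the commutation-index bounds for Majorana monomials [10].

We prove a bound $\|\mathcal M\|^2d^{-\gamma}$, with no factor depending on $n$, for the total weight of all representations of dimension at least $d$. The exponent depends only on the *level* of the circuit's representation, which is smaller than the largest number of distinct eigenvalues of a generator. At bounded level, a deep circuit is therefore trainable if and only if representations of polynomial dimension contribute an inverse-polynomial amount to the variance. We also show that bounded level is exactly the range in which this criterion holds for all circuits. The result is structural: we do not give a classical simulation algorithm.

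Section 2 states the results and Section 3 discusses their limits. Section 4 contains the main proofs. Three estimates and the counterexample at growing level are proved in the Supplementary Materials.

## 2 Results

### 2.1 Preliminary

Let $G$ be a compact connected Lie group whose Lie algebra $\mathfrak g$ is generated by finitely many elements $X_q$. Let $(\mathcal H,\Pi)$ be a finite-dimensional unitary representation with differential $\pi_*$, and put $H_q=\pi_*(X_q)$. As in [1], the ansatz and the cost function are
$$
U(\boldsymbol\theta)=\prod_{l=1}^L\prod_q e^{\theta_{l,q}H_q},\qquad C(\boldsymbol\theta)=\operatorname{tr}\big(\mathcal M\,U\rho\,U^\dagger\big),
$$
where $\rho$ is a state, $\mathcal M$ is Hermitian, and the parameters are independent random variables.

Fix a gate with generator $H=\pi_*(X)$ and split the circuit there as $U=U_-U_+$, with $U_\pm=\Pi(g_\pm)$. The corresponding derivative is
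$$
\partial C=\operatorname{tr}\big(\mathcal M\,U_-[H,U_+\rho U_+^\dagger]U_-^\dagger\big),
$$
and $\mathrm{Var}$ denotes its variance. A segment is a *$2$-design* if its moments up to order two agree with those of the Haar measure on $\Pi(G)$.

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Group integrals use the normalized Haar measure. The letters $c$ and $K$ denote positive absolute constants that may change between lines. Standard facts about weights and roots can be found in [16].

**Definition (Level).** On each simple ideal of $\mathfrak g$, normalize the invariant form so that the highest root $\alpha_0$ satisfies $(\alpha_0,\alpha_0)=2$. The *level* of a representation is the maximum of $|(\beta,\alpha)|$ over its weights $\beta$ and the roots $\alpha$ of $\mathfrak g$. It is $0$ if $\mathfrak g$ is abelian.

Equivalently, the level is the maximum of $(\lambda,\alpha_0)$ over highest weights and simple ideals. It is unchanged by duality and subadditive under tensor products. It can be bounded without knowing $\mathfrak g$.

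**Lemma 2.1.** *If every $H_q$ has at most $\ell+1$ distinct eigenvalues, then $\Pi$ has level at most $\ell$.*

Thus Pauli rotations give level at most $1$, and gates on $b$ qubits give level less than $2^b$. If every $e^{2\pi H_q}$ is a scalar, the level is at most $2\max_q\|H_q\|$.

### 2.2 Variance bounds from the decomposition of operator space

Under conjugation by $\Pi(G)$, the space $\operatorname{End}(\mathcal H)$ is an orthogonal sum of copies of irreducible representations $(V_\mu,\pi_\mu)$ of dimension $d_\mu$. Let $\rho_{\mu,a},\mathcal M_{\mu,a}\in V_\mu$ be the components of $\rho$ and $\mathcal M$ in the $a$-th copy, and put $A_\mu=\sum_a|\rho_{\mu,a}\rangle\langle\mathcal M_{\mu,a}|$. Then
$$
f(g):=\operatorname{tr}\big(\mathcal M\,\Pi(g)\rho\,\Pi(g)^\dagger\big)=\sum_\mu f_\mu(g),\qquad f_\mu(g)=\operatorname{tr}\big(A_\mu\pi_\mu(g)\big).
$$
The *weight* of $\mu$ and its *contribution to the gradient* are
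$$
w_\mu=\int|f_\mu|^2=\frac{\|A_\mu\|_2^2}{d_\mu},\qquad
\mathrm{Var}_\mu=\mathbb E\,\big|\operatorname{tr}\big(A_\mu\pi_\mu(g_-)\pi_\mu(X)\pi_\mu(g_+)\big)\big|^2 .
$$
These weights are those of [7]. The next statement is the gradient version of the decomposition given there.

**Proposition 2.2 (Exact variance).** *If at least one of $U_\pm$ is a $2$-design, then*
$$
\mathrm{Var}=\sum_\mu\mathrm{Var}_\mu,\qquad 0\le\mathrm{Var}_\mu\le4\|H\|^2w_\mu .
$$
*If both are $2$-designs, then $\mathrm{Var}_\mu=\kappa_\mu w_\mu$ with $\kappa_\mu=\|\pi_\mu(X)\|_2^2/d_\mu$.*

Our main estimate says that large representations carry little weight, whatever the state and the observable.

**Theorem 2.3 (Decay with the dimension).** *There is an absolute constant $c_0>0$ with the following property. If $\Pi$ has level at most $\ell$, where $\ell\ge1$ is an integer, then for all $\rho$ and $\mathcal M$,*
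$$
\sum_\mu d_\mu^{\,\gamma}\,w_\mu\le\|\mathcal M\|^2,\qquad \gamma=\gamma(\ell):=\frac{c_0}{\ell^3\log(2\ell)}. \tag{1}
$$

There is no restriction on the number or type of the simple ideals, on their ranks, or on the multiplicities in $\Pi$. In particular, the state may be entangled with arbitrarily many ancillas on which the observable also acts.

### 2.3 Trainability criterion and representative regimes

Write $\mathrm{Var}_{\le D}=\sum_{d_\mu\le D}\mathrm{Var}_\mu$.

**Theorem 2.4 (Necessary and sufficient condition).** *Let $\Pi$ have level at most $\ell$, and let at least one of $U_\pm$ be a $2$-design. For every $D\ge1$,*
$$
\mathrm{Var}_{\le D}\ \le\ \mathrm{Var}\ \le\ \mathrm{Var}_{\le D}+4\|H\|^2\|\mathcal M\|^2D^{-\gamma}. \tag{2}
$$
*If $\mathrm{Var}>0$, at least half of it comes from dimensions at most*
$$
D_*=\big(8\|H\|^2\|\mathcal M\|^2/\mathrm{Var}\big)^{1/\gamma}.
$$
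*In particular, suppose that $\ell=O(1)$ and $\|H\|,\|\mathcal M\|\le\mathrm{poly}(n)$. Then the circuit is trainable if and only if $\mathrm{Var}_{\le D}\ge1/\mathrm{poly}(n)$ for some $D\le\mathrm{poly}(n)$.*

With boundedly many simple ideals, a single representation decides trainability.

**Corollary 2.5.** *Assume in addition that $\mathfrak g$ is a sum of $r$ simple ideals.*

1. *If $\mathrm{Var}>0$, some $\mu$ satisfies $d_\mu\le D_*$ and $\mathrm{Var}_\mu\ge\mathrm{Var}/(2D_*^{2\ell r})$.*
2. *For every $\varepsilon\in(0,1)$ there is an observable $\mathcal M'$ in a conjugation-invariant subspace of dimension at most $\varepsilon^{-(2\ell r+2)/\gamma}$ whose cost function $f'$ satisfies $\int|f-f'|^2\le\varepsilon\|\mathcal M\|^2$ for every input state.*

The second part supplies, for this class of circuits, an effective subspace of the kind proposed in [8]. Its dimension is polynomial in $1/\varepsilon$ and independent of $n$.

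**Comparison with the concentration criterion.** Let $p$ be the weight of $\rho^{\otimes2}$ on the isotypic component selected in [1]. In their lower bound with leakage, the positive term is at most $4p\|H\|^2\|\mathcal M\|^2$. The subtracted leakage term is at least $6(1-p)\|H\|^2\|\mathcal M\|^2$. That bound is therefore vacuous unless $p>3/5$.

Consider their example of $\mathrm{SU}(n)$ acting on $n$ fermionic modes, with $\rho=|+\rangle\langle+|^{\otimes n}$ and $\mathcal M=X^{(1)}X^{(2)}$. They compute directly that $\mathrm{Var}\sim2/n^2$. Each isotypic component fixes the total particle number modulo $n$, so $p=O(n^{-1/2})$ and the concentration criterion does not apply. Theorem 2.4 does apply: the observable is quadratic in the fermionic operators, so $\mathrm{Var}=\mathrm{Var}_{\le n^2}$.

**Matchgates.** Here the level is $1$. The Majorana monomials of degree $k$ span an irreducible representation of dimension $\binom{2n}k$, except that it splits in half at $k=n$. A deep matchgate circuit is therefore trainable exactly when some degree with $\min(k,2n-k)=O(1)$ contributes an inverse-polynomial amount. This holds for all inputs, including non-Gaussian ones.

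**Large algebras.** If $\mathfrak g$ is simple, every nontrivial $\mu$ has $d_\mu^2>\dim\mathfrak g$. Hence
$$
\mathrm{Var}\le4\|H\|^2\|\mathcal M\|^2(\dim\mathfrak g)^{-\gamma/2}.
$$
At bounded level, an exponentially large simple algebra thus forces a barren plateau without the membership assumption of [4, 5].

**Why the level must be bounded.**

**Proposition 2.6.** *For all integers $\ell\ge13$ and $r\ge1$, the group $\mathrm{SU}(2)^r$ has a representation of level $\ell$ and dimension at most $(\ell+1)^{3r}$ with the following property. For some pure state and some $\mathcal M$ with $\|\mathcal M\|\le1$,*
$$
w_\mu=0\ \text{ whenever } d_\mu<2^r,\qquad \sum_\mu w_\mu\ge\tfrac12e^{-320r/\ell^2}.
$$
*If both segments are $2$-designs, a generator with $\|H\|=1$ gives $\mathrm{Var}\ge\ell^{-2}\sum_\mu w_\mu$.*

Suppose that the level may grow as some $\ell(n)\to\infty$. We can lower it so that $\ell\le\log n$, and take $r=\lceil\ell^2\log n\rceil$. For large $n$ the example fits on $n$ qubits and is trainable. Yet $\mathrm{Var}_{\le D}=0$ for every polynomial $D$ and all large $n$. Generators taken in single factors have $2\ell+1$ eigenvalues, so the spectral hypothesis cannot be relaxed either.

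Letting $r\to\infty$ at fixed $\ell$ shows that any exponent valid in (1) is $O(\ell^{-2})$.

## 3 Discussion

For deep circuits of bounded level, Theorem 2.4 replaces a sufficient condition by a characterization. No choice of state or observable produces an inverse-polynomial gradient out of superpolynomially large representations alone. This is consistent with [9], because the level of a linear-optical circuit equals its photon number.

Three limitations remain. First, the best exponent in (1) lies between $c/(\ell^3\log2\ell)$ and $K/\ell^2$, and our constant $c_0$ is too small for numerical use. Second, Theorem 2.4 still needs one segment to be a $2$-design, so it does not address shallow circuits. Third, Corollary 2.5 establishes the existence of a small model. Simulating that model also requires efficient access to its basis and to the coordinates of the state.

## 4 Methods

### 4.1 Level of a gate set

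*Proof of Lemma 2.1.* Fix a simple ideal. Some generator $X_q$ has a nonzero component in it. Choose a maximal torus whose Lie algebra contains $X_q$, and positive roots for which $X_q$ is dominant. The highest root $\alpha_0$ of the ideal is a positive combination of all its simple roots, so $\alpha_0(X_q)\ne0$.

If $\lambda$ is a highest weight of $\Pi$, then $\lambda-j\alpha_0$ is a weight for $0\le j\le(\lambda,\alpha_0)$. These weights give distinct eigenvalues of $H_q$. Hence $(\lambda,\alpha_0)\le\ell$. ∎

### 4.2 Exact variance

*Proof of Proposition 2.2.* We have
$$
\partial C=\sum_\mu\operatorname{tr}\big(A_\mu\pi_\mu(g_-)\pi_\mu(X)\pi_\mu(g_+)\big).
$$
Each term is linear in $U_\pm\otimes\overline{U_\pm}$, so a $2$-design may be replaced by a Haar element when computing second moments.

The term of the trivial representation vanishes. By Schur orthogonality in the Haar variable, the others have mean zero and are mutually orthogonal. If $g_-$ is Haar, then
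$$
\mathrm{Var}_\mu=\mathbb E\|\pi_\mu(X)\pi_\mu(g_+)A_\mu\|_2^2/d_\mu .
$$
If $g_+$ is Haar, the same holds with $A_\mu\pi_\mu(g_-)\pi_\mu(X)$ inside the norm. Since $\pi_\mu(X)$ is a restriction of $[H,\cdot]$, its norm is at most $2\|H\|$, which gives the inequality.

For the last claim, Schur's lemma shows that the Haar average of the conjugates of $\pi_\mu(X)^\dagger\pi_\mu(X)$ is $\kappa_\mu I$. ∎

### 4.3 Reduction to an uncertainty principle

A *level-$\ell$ density* on $G$ is a probability density $p=|\xi|^2$, where $\xi$ is a finite linear combination of matrix coefficients of representations of level at most $\ell$. Put
$$
\hat p(\mu)=\int p(g)\pi_\mu(g)\,dg,\qquad \eta_{G,\ell}(\mu)=\sup_p\|\hat p(\mu)\|,
$$
where the supremum runs over these densities.

**Theorem 4.1.** *If $\pi_\mu$ has level at most $2\ell$, then $\eta_{G,\ell}(\mu)\le d_\mu^{-\gamma(\ell)}$.*

We first deduce Theorem 2.3. The density we use comes from the pretty good measurement [11], and the weighted Hölder inequality is familiar from privacy amplification [12].

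*Proof of Theorem 2.3.* Purify $\rho$ to a vector $\psi$, replacing $\Pi$ by $\Pi\otimes I$ and $\mathcal M$ by $\mathcal M\otimes I$. This changes neither $f$ nor the level.

Let $\psi_g=\Pi(g)\psi$ and $\sigma=\int|\psi_g\rangle\langle\psi_g|\,dg$. The state $\sigma$ commutes with $\Pi(G)$, and its support contains every $\psi_g$. Taking inverses on this support, set
$$
\xi(g)=\langle\psi|\sigma^{-1/2}|\psi_g\rangle .
$$
Then $\int|\xi|^2=\langle\psi|\sigma^{-1/2}\sigma\sigma^{-1/2}|\psi\rangle=1$, so $p=|\xi|^2$ is a level-$\ell$ density.

Let $\Sigma=\sum_\mu d_\mu^\gamma w_\mu$ and $h=\sum_\mu d_\mu^\gamma f_\mu$, and put $B=\int\overline{h(g)}\,|\psi_g\rangle\langle\psi_g|\,dg$. Then
$$
\Sigma=\int\bar hf=\operatorname{tr}(\mathcal MB)\le\|\sigma^{1/4}\mathcal M\sigma^{1/4}\|_2\,\|\sigma^{-1/4}B\sigma^{-1/4}\|_2 .
$$
The first factor is at most $\|\mathcal M\|$, by Hölder's inequality and $\operatorname{tr}\sigma=1$. The square of the second factor equals
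$$
\iint\overline{h(g)}\,h(g')\,|\xi(g^{-1}g')|^2\,dg\,dg'
=\sum_\mu d_\mu^{2\gamma}\,\frac{\operatorname{tr}\big(A_\mu^\dagger\hat p(\mu)A_\mu\big)}{d_\mu}.
$$
Every $\mu$ in $\operatorname{End}(\mathcal H)$ has level at most $2\ell$. By Theorem 4.1, the last sum is at most $\Sigma$. Hence $\Sigma\le\|\mathcal M\|\sqrt\Sigma$, which is (1). ∎

### 4.4 Proof of the uncertainty principle

We restrict to subgroups that are products of many blocks. Each block that acts nontrivially reduces the Fourier coefficient by a factor, and a large representation makes many blocks act nontrivially.

Given a homomorphism $\iota:S\to G$ of compact connected groups, let $Q_\nu$ be the isotypic projectors of $\pi_\mu\circ\iota$. We write $\mathbb E_\nu$ for the average with probabilities $\operatorname{tr}Q_\nu/d_\mu$.

**Lemma 4.2 (Restriction).** *Suppose that representations of level at most $\ell$ pull back under $\iota$ to level at most $\ell'$. Then $\eta_{G,\ell}(\mu)^2\le\mathbb E_\nu\,\eta_{S,\ell'}(\nu)^2$.*

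*Proof.* Fix a level-$\ell$ density $p$, a unit vector $v$ and $u\in G$. By invariance of the Haar measure,
$$
\hat p(\mu)v=\int_G\pi_\mu(g)\int_Sp\big(g\iota(s)u\big)\,\pi_\mu(\iota(s))\,\pi_\mu(u)v\;ds\,dg .
$$
The masses of the slices $s\mapsto p(g\iota(s)u)$ integrate to $1$ over $g$. Therefore
$$
\|\hat p(\mu)v\|\le\sup_{p'}\Big\|\int_Sp'(s)\,\pi_\mu(\iota(s))\,\pi_\mu(u)v\;ds\Big\|, \tag{3}
$$
where $p'$ runs over the normalized nonzero slices.

These slices are level-$\ell'$ densities. The square of the right side is thus at most $\sum_\nu\eta_{S,\ell'}(\nu)^2\|Q_\nu\pi_\mu(u)v\|^2$. Averaging over $u$ and applying Schur's lemma completes the proof. ∎

For an irreducible representation $\nu=(\nu_1,\dots,\nu_a)$ of a product group, let $\#\nu$ be the number of nontrivial $\nu_i$.

**Lemma 4.3 (Products).**

*(a) For $S=\prod_i\mathrm{SU}(m_i)$, we have $\eta_{S,\ell}(\nu)\le\prod_{i:\,\nu_i\ne0}5(\ell/m_i)^{1/4}$.*

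*(b) For $S=\mathrm{SU}(2)^a$, we have $\eta_{S,\ell}(\nu)\le\exp\big(-\#\nu/(5760\,\ell^2)\big)$.*

The difficulty is that both $\xi$ and the test vectors may be entangled across the factors. The proofs are in Sections S1 and S2.

Now let $G$ be $\mathrm{SU}(N)$, $\mathrm{Spin}(N)$ or the compact symplectic subgroup of $\mathrm U(N)$, with $N\ge8$, acting on $\mathbb C^N$. We use the standard description of its fundamental weights [16]. For each fundamental weight $\omega$ there are $k=k(\omega)\le N/2$ orthonormal vectors $e_1,\dots,e_k$ such that $e_1\wedge\dots\wedge e_k$ is a highest weight vector of weight $\omega$, $\omega^*$ or $2\omega$. The dual weight $\omega^*$ is needed only for $\mathrm{SU}(N)$, and $2\omega$ only for spinor weights. In the orthogonal and symplectic cases the $e_p$ span an isotropic subspace.

For $\mu\ne0$, let $k(\mu)$ be the largest $k(\omega)$ among the fundamental weights occurring in $\mu$. A dominant weight of level at most $2\ell$ is a sum of at most $2\ell$ fundamental weights, and $d_{\mu+\mu'}\le d_\mu d_{\mu'}$. For such a weight, with $k=k(\mu)$,
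$$
d_\mu\le\binom Nk^{2\ell}\le(eN/k)^{2\ell k}. \tag{4}
$$

Put $N'=N$ for $\mathrm{SU}(N)$ and $N'=\lfloor N/2\rfloor$ otherwise. For $2\le m\le N/2$, map $S_m=\mathrm{SU}(m)^{\lfloor N'/m\rfloor}$ block-diagonally into $\mathrm{SU}(N')$, and then into $G$ in the standard way. Coroots of $S_m$ map to coroots of $G$, and all roots of $G$ have squared length at least $1$. Pulling back therefore at most doubles the level.

**Lemma 4.4 (Nontrivial blocks).** *There is an absolute constant $K_0\ge1$ with the following property. Let $k=k(\mu)$, let $0\le z\le1$, and let $1\le j\le k$ be real. For the restriction of $\pi_\mu$ to $S_m$,*
$$
\mathbb E_\nu\,z^{\#\nu}\le\Big(z+\sqrt{k/N}+K_0\sqrt{jm/N}\Big)^{j/2}.
$$

The proof is in Section S3.

*Proof of Theorem 4.1.* After passing to a finite cover, $G$ is a product of a torus and simply connected simple groups $G_i$. Then $\pi_\mu$ is the tensor product of a character and irreducible representations $\pi_{\mu_i}$.

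Put $N_0=800K_0^2$ and $K_1=(51+K_0)^8$. For each $i$ with $\mu_i\ne0$ we choose a subgroup of $G_i$ according to three cases. In the first two, $k=k(\mu_i)$ and $y=N/k$.

**Case 1: $G_i$ is classical, $N\ge N_0$ and $y\ge K_1\ell^4$.** Use $S_m$ with $m=\lfloor\sqrt y\rfloor$, and put
$$
z_i=25\sqrt{2\ell/m}\le50\sqrt\ell\,y^{-1/4}<1 .
$$
Apply Lemma 4.4 with $j=k$. The base is at most $(51+K_0)\sqrt\ell\,y^{-1/4}\le y^{-1/8}$. By (4) we have $d_{\mu_i}\le y^{4\ell k}$, so
$$
\mathbb E_\nu\,z_i^{\#\nu}\le y^{-k/16}\le d_{\mu_i}^{-1/(64\ell)}. \tag{5}
$$

**Case 2: $G_i$ is classical, $N\ge N_0$ and $y<K_1\ell^4$.** Use $S_2$, with $z=1/10$ and $j=\max\{1,k/(400K_0^2)\}$. The base in Lemma 4.4 is at most $0.1+\sqrt{1/2}+0.05<0.9$, so $\mathbb E_\nu10^{-\#\nu}\le e^{-ck}$. By (4) we have $\log d_{\mu_i}\le K\ell k\log(2\ell)$. Hence
$$
\mathbb E_\nu\,10^{-\#\nu}\le d_{\mu_i}^{-c/(\ell\log2\ell)}. \tag{6}
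$$

**Case 3: $G_i$ is one of the finitely many remaining groups.** Use the $\mathrm{SU}(2)$ of the highest root, which does not increase the level.

No nonzero vector of weight zero is killed by all simple raising operators. These operators therefore embed the zero weight space in a sum of other weight spaces. Thus at least half of the weights, counted with multiplicity, are nonzero.

Every nonzero weight pairs nontrivially with some long root, and the Weyl group is transitive on long roots. If $\Phi$ is the root system, a fraction at least $1/(2|\Phi|)$ of the weights therefore pair nontrivially with $\alpha_0$. It follows that $\mathbb E_\nu10^{-\#\nu}\le1-c$. Since $\mu_i$ is a sum of at most $2\ell$ fundamental weights, $d_{\mu_i}\le K^\ell$, and (6) holds again.

**Combining the factors.** Under restriction to a product of the chosen subgroups, the labels belonging to different $G_i$ are independent. Apply Lemma 4.2 to the product of the Case 1 subgroups. Lemma 4.3(a) at level $2\ell$ and (5) give
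$$
\eta_{G,\ell}(\mu)^2\le\prod_{\text{Case 1}}d_{\mu_i}^{-1/(64\ell)} .
$$
Next apply Lemma 4.2 to the product $S$ of the remaining subgroups. Lemma 4.3(b) at level $2\ell$ gives $\eta_{S,2\ell}(\nu)^2\le10^{-t\#\nu}$, where $t=1/(11520\,\ell^2\log10)<1$. By Jensen's inequality and (6),
$$
\eta_{G,\ell}(\mu)^2\le\prod_{\text{Cases 2, 3}}d_{\mu_i}^{-c/(\ell^3\log2\ell)} .
$$
Multiplying the two bounds and taking a fourth root proves the theorem. ∎

### 4.5 Trainability criterion

*Proof of Theorem 2.4.* The lower bound follows from Proposition 2.2. The same proposition and (1) give
$$
\sum_{d_\mu>D}\mathrm{Var}_\mu\le4\|H\|^2\sum_{d_\mu>D}w_\mu\le4\|H\|^2\|\mathcal M\|^2D^{-\gamma}.
$$
At $D=D_*$ the right side equals $\mathrm{Var}/2$. If $\ell=O(1)$, the norms are polynomial and the circuit is trainable, then $D_*\le\mathrm{poly}(n)$. This proves necessity, and the lower bound proves sufficiency. ∎

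*Proof of Corollary 2.5.* A simple algebra of rank $t$ has at most $(t+1)^{2\ell}$ dominant weights of level at most $2\ell$. If it has a nontrivial representation of dimension at most $D$, then $t+1\le D$. Hence at most $D^{2\ell r}$ labels with $d_\mu\le D$ occur in $\operatorname{End}(\mathcal H)$. Part 1 now follows from Theorem 2.4.

For part 2, take $D=\varepsilon^{-1/\gamma}$, and let $\mathcal M'$ be the projection of $\mathcal M$ onto the isotypic components with $d_\mu\le D$. It is Hermitian because this set of labels is closed under duality. The orbit of a vector in the $\mu$-isotypic component spans at most $d_\mu^2$ dimensions, which gives the dimension bound. The error is $\sum_{d_\mu>D}w_\mu\le\varepsilon\|\mathcal M\|^2$. ∎

# Supplementary Materials

## S1 Products of large unitary groups

We prove Lemma 4.3(a). Partial transposition was used in [13] to control product vectors across many copies of the antisymmetric subspace. The cancellation in Step 2 is also related to Bell's argument for fermionic density matrices [14].

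By Lemma 4.2 we may discard factors of $S$. We therefore assume that $\nu_i\ne0$ and $\epsilon_i:=\ell/m_i\le1/4$ for every $i$. Let $\mathcal K\subset L^2(S)$ be the finite-dimensional span of the matrix coefficients of level at most $\ell$. Left and right translations each make $\mathcal K$ a representation of level at most $\ell$. In Steps 1 and 2, fix either action.

For the $i$-th factor, let $T_b$ be an orthonormal basis of the traceless Hermitian matrices. The Casimir element $\sum_bT_b^2$ acts on $V_\lambda$ as $(\lambda,\lambda+2\delta)$, where $\delta$ is the half-sum of the positive roots. Let $c_i$ be its value on $V_{\nu_i}$. On $C^\infty(S)\otimes V_\nu$ define
$$
\Omega_i=\sum_bT_b\otimes T_b,\qquad x_i=\frac{\epsilon_i-\Omega_i/c_i}{1+2\epsilon_i},\qquad x_J=\prod_{i\in J}x_i .
$$
The $x_i$ are symmetric, commute with one another, and preserve $\mathcal K\otimes V_\nu$.

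**Step 1: $0\le x_i\le1$ on $\mathcal K\otimes V_\nu$.** Let $\lambda$ be a highest weight of the $i$-th factor in $\mathcal K$. Every constituent of $V_\lambda\otimes V_{\nu_i}$ has highest weight $\lambda+\beta$ for a weight $\beta$ of $V_{\nu_i}$. On that constituent,
$$
\Omega_i=(\lambda,\beta)+\tfrac12\big[(\beta,\beta+2\delta)-c_i\big].
$$
Since $|\beta|\le|\nu_i|$ and $|(\beta,\delta)|\le(\nu_i,\delta)$, the second term lies in $[-c_i,0]$.

For the first term, $-(\lambda,\nu_i^*)\le(\lambda,\beta)\le(\lambda,\nu_i)$. The roots of $\mathrm{SU}(m_i)$ satisfy
$$
m_i(\lambda,\nu_i)=\sum_{\alpha>0}(\lambda,\alpha)(\alpha,\nu_i)\le\ell\,(2\delta,\nu_i)\le\ell c_i,
$$
and the same holds for $\nu_i^*$. Thus $-1-\epsilon_i\le\Omega_i/c_i\le\epsilon_i$, as required.

**Step 2: $x_J$ is small on product vectors.** We claim that for unit vectors $\xi\in\mathcal K$ and $v\in V_\nu$,
$$
\|x_J(\xi\otimes v)\|^2\le\langle\xi\otimes v|x_J|\xi\otimes v\rangle\le\prod_{i\in J}2e\sqrt{\epsilon_i}. \tag{S1}
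$$
The first inequality follows from Step 1.

Define $\bar x_i$ in the same way as $x_i$, using the complex conjugate of $\pi_\nu$. Step 1 applies to it as well. Let $\Gamma$ denote transposition on $V_\nu$. The Hermitian generators of the conjugate representation are the negative transposes of the original ones, so
$$
x_i^\Gamma=\frac{2\epsilon_i}{1+2\epsilon_i}-\bar x_i .
$$
The same identity holds with $x_i$ and $\bar x_i$ exchanged.

For a vector $\mathbf t$ of nonnegative integers, let $F(\mathbf t)$ be the largest expectation of $\prod_i(1+2t_ix_i)$ or of $\prod_i(1+2t_i\bar x_i)$ in a unit product vector. The expectation of an operator in $\xi\otimes v$ equals that of its partial transpose in $\xi\otimes\bar v$. Each tensor factor $V_{\nu_i}$ is acted on by only one term of the product, so $\Gamma$ can be applied term by term.

For $t\ge1$ and $0\le y\le1$, convexity gives $|1-2ty|\le1+2(t-1)y$. Hence
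$$
\Big|1+2t\Big(\frac{2\epsilon}{1+2\epsilon}-y\Big)\Big|\le(1+4t\epsilon)\big(1+2(t-1)y\big).
$$
Apply this in a joint eigenbasis of the $\bar x_i$, or of the $x_i$. We obtain
$$
F(\mathbf t)\le F(\mathbf t')\prod_i(1+4t_i\epsilon_i),\qquad t_i'=\max(t_i-1,0).
$$
Since $F(\mathbf 0)=1$, iteration gives $F(\mathbf t)\le\prod_ie^{2\epsilon_it_i(t_i+1)}\le\prod_ie^{4\epsilon_it_i^2}$.

Take $t_i=\lfloor1/(2\sqrt{\epsilon_i})\rfloor\ge1/(4\sqrt{\epsilon_i})$ for $i\in J$, and $t_i=0$ otherwise. The expectation of $x_J$ is then at most $F(\mathbf t)/\prod_{i\in J}2t_i$, which proves (S1).

**Step 3: relating the two translations.** Let $W$ be the unitary $(W\Psi)(s)=\pi_\nu(s)\Psi(s)$ on $L^2(S)\otimes V_\nu$. Write $(\mathrm R_u\Psi)(s)=\Psi(su)$ and $(\mathrm L_u\Psi)(s)=\Psi(u^{-1}s)$. Direct substitution gives
$$
W\big(\mathrm R_u\otimes\pi_\nu(u)\big)=(\mathrm R_u\otimes I)W,\qquad \big(\mathrm L_u\otimes\pi_\nu(u)\big)W=W(\mathrm L_u\otimes I).
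$$
The $i$-th Casimir element acts as the same operator $\Delta_i$ under left and right translation. Therefore
$$
W(\Delta_i+c_i+2\Omega_i^{\mathrm R})=\Delta_iW,\qquad(\Delta_i+c_i+2\Omega_i^{\mathrm L})W=W\Delta_i .
$$
Adding these identities yields $\Omega_i^{\mathrm L}W+W\Omega_i^{\mathrm R}=-c_iW$. Equivalently, $W=x_i^{\mathrm L}W+Wx_i^{\mathrm R}$. Using this once for each $i$ gives
$$
W=\sum_Jx_J^{\mathrm L}\,W\,x_{J^c}^{\mathrm R}.
$$
For $p=|\xi|^2$ and unit vectors $v,v'$, Cauchy–Schwarz and (S1) now give
$$
|\langle v'|\hat p(\nu)|v\rangle|=|\langle\xi\otimes v'|W|\xi\otimes v\rangle|
\le\sum_J\|x_J^{\mathrm L}(\xi\otimes v')\|\,\|x_{J^c}^{\mathrm R}(\xi\otimes v)\|
\le\prod_i2\sqrt{2e}\,\epsilon_i^{1/4}.
$$
Since $2\sqrt{2e}<5$, the proof is complete. ∎

## S2 Products of SU(2)

We prove Lemma 4.3(b). Again we may assume that all $a$ components of $\nu$ are nontrivial. Put $R=576\ell^2$.

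**Step 1: a correlation inequality.** Let $y,y'$ be nonnegative unit vectors in $\ell^2(\mathbb Z^a)$ supported in $\{-\ell,\dots,\ell\}^a$. Put $b_\beta=\sum_\lambda y_\lambda y'_{\lambda+\beta}$. We claim that
$$
\sum_\beta b_\beta^R\le1.04^{\,a}. \tag{S2}
$$

First let $a=1$, and write $b_\beta=\langle y,\tau_\beta y'\rangle$, where $\tau_\beta$ is the shift. Only $|\beta|\le2\ell$ contributes. Let $\beta_0$ maximize $b_\beta$, and consider another such $\beta$, with $j=|\beta-\beta_0|\le4\ell$.

After $\lceil(2\ell+1)/j\rceil\le6\ell/j$ shifts by $j$, the vector $y'$ becomes orthogonal to itself. The triangle inequality and $b_{\beta_0}\ge b_\beta$ therefore give
$$
\frac{\sqrt2\,j}{6\ell}\le\|\tau_\beta y'-\tau_{\beta_0}y'\|\le\|y-\tau_\beta y'\|+\|y-\tau_{\beta_0}y'\|\le2\sqrt{2-2b_\beta}.
$$
Thus $b_\beta\le1-j^2/(144\ell^2)$, and $\sum_\beta b_\beta^R\le1+2\sum_{j\ge1}e^{-4j^2}<1.04$.

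For general $a$, slice $y$ and $y'$ along the first coordinate. Fix $\beta_1$. By Minkowski's inequality and induction, the $R$-norm of $b$ in the remaining coordinates is at most
$$
1.04^{(a-1)/R}\sum_{\lambda_1}\|y_{\lambda_1}\|\,\|y'_{\lambda_1+\beta_1}\| .
$$
Applying the case $a=1$ to the sequences of slice norms proves (S2).

**Step 2: spreading the weights.** Let $T$ be the diagonal torus, with weight projectors $Q_\beta$. For a unit vector $v\in V_\nu$, put $q_\beta(u)=\|Q_\beta\pi_\nu(u)v\|^2$. By Parseval's identity,
$$
\sum_\beta q_\beta(u)^2=\int_T|\langle v|\pi_\nu(u^{-1}tu)|v\rangle|^2\,dt .
$$
Take $u$ Haar distributed. The components of $u^{-1}tu$ are then independent and conjugation invariant, with eigenangle density $1/\pi$ on $[0,\pi]$. The Haar eigenangle density is $\frac2\pi\sin^2\theta\le\frac2\pi$. Each component can therefore be sampled by drawing, with probability $1/2$, a Haar element, and otherwise an element from some other law.

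Condition on the set $J$ of Haar components and on the values of the others. Averaging over the components in $J$ turns any pure state into $I/d_J$ tensored with a state, where $d_J=\prod_{i\in J}d_{\nu_i}\ge2^{|J|}$. The conditional mean of the integrand is thus at most $2^{-|J|}$, and its overall mean is at most $(3/4)^a$. Hence some $u$ satisfies $\max_\beta q_\beta(u)\le(3/4)^{a/2}$.

**Step 3.** Apply (3) to the torus $T$ with this $u$. Each normalized slice is the squared modulus of a trigonometric polynomial with frequencies in $\{-\ell,\dots,\ell\}^a$. Its Fourier coefficients are bounded in modulus by numbers $b_\beta$ as in Step 1. Since $q$ is a probability vector,
$$
\Big(\sum_\beta q_\beta b_\beta^2\Big)^{1/2}\le\Big(\sum_\beta q_\beta b_\beta^R\Big)^{1/R}\le\Big(1.04\sqrt{3/4}\Big)^{a/R}\le e^{-a/(10R)} .
$$
This bounds $\|\hat p(\nu)v\|$, and $10R=5760\ell^2$. ∎

## S3 The number of nontrivial blocks

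We prove Lemma 4.4 by bounding a character in terms of the trace in the defining representation. More general bounds of this type appear in [15]. The short argument here does not use them.

We use concentration of measure on the classical groups [17, Theorem 5.17], in its moment form. If $F$ is $\Lambda$-Lipschitz for the Hilbert–Schmidt metric on $\mathrm{SU}(N)$, $\mathrm{SO}(N)$ or the compact symplectic subgroup of $\mathrm U(N)$, with $N\ge8$, then
$$
\|F-\mathbb EF\|_{L^j}\le K\Lambda\sqrt{j/N}\qquad(j\ge1). \tag{S3}
$$

**From blocks to characters.** Choose $s\in S_m$ by making each block, independently, the identity with probability $z$ and a Haar element otherwise. Then $\mathbb E_s\pi_\nu(s)=z^{\#\nu}I$.

Let $\phi_\mu(g)$ be the diagonal matrix coefficient of a unit highest weight vector of $V_\mu$. For Haar distributed $g\in G$, Schur's lemma gives
$$
\mathbb E_\nu z^{\#\nu}=\mathbb E_s\frac{\operatorname{tr}\pi_\mu(s)}{d_\mu}=\mathbb E_{s,g}\,\phi_\mu(g^{-1}sg).
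$$

**From characters to minors.** Write $\mu=\omega+\mu'$, with $\mu'$ dominant and $k(\omega)=k$. Replacing $\mu$ by its dual does not change the law of $\#\nu$. We may therefore assume that $e_1\wedge\dots\wedge e_k$ has weight $\omega$ or $2\omega$.

Let $B$ be the $k\times k$ matrix $B_{pq}=\langle e_p,g^{-1}sg\,e_q\rangle$, and put $Y=\|B\|_2/\sqrt k\le1$. The functions $\phi$ are bounded by $1$ and multiply when highest weights are added. Together with the arithmetic–geometric mean inequality for singular values, this gives
$$
|\phi_\mu(g^{-1}sg)|\le|\det B|^{1/2}\le Y^{k/2}\le Y^{j/2}.
$$
Hence $\mathbb E_\nu z^{\#\nu}\le\|Y\|_{L^j}^{j/2}$, and it remains to bound $\|Y\|_{L^j}$.

**Averaging over $g$.** Fix $s$ and put $\tau=|\operatorname{tr}s|/N$, with the trace taken on $\mathbb C^N$. A diagonal entry $B_{pp}$ has mean $\operatorname{tr}s/N$ and is $2$-Lipschitz in $g$. By (S3), $\mathbb E_g|B_{pp}|^2\le\tau^2+K/N$.

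For $p\ne q$, the stabilizer of $e_q$ acts irreducibly on a subspace of dimension at least $N-2$ that contains $e_p$. In the orthogonal and symplectic cases this uses isotropy. Averaging over the stabilizer gives $\mathbb E_g|B_{pq}|^2\le1/(N-2)$.

Since $k\le N/2$, we have $(k-1)/(N-2)\le k/N$. Therefore
$$
\mathbb E_gY\le\big(\mathbb E_gY^2\big)^{1/2}\le\tau+\sqrt{k/N}+K/\sqrt N .
$$
The function $Y$ is also $2$-Lipschitz in $g$, so $\|Y-\mathbb E_gY\|_{L^j}\le K\sqrt{j/N}$.

**Averaging over $s$.** The trace of $s$ is a sum of at most $N/m$ independent terms of modulus at most $2m$, plus a constant at most $2m$ from the unused coordinates. Its mean has modulus at most $zN+2m$. Hoeffding's inequality gives $\|\tau\|_{L^j}\le z+K\sqrt{jm/N}$.

Combining the three estimates yields $\|Y\|_{L^j}\le z+\sqrt{k/N}+K_0\sqrt{jm/N}$. ∎

## S4 An example at growing level

We prove Proposition 2.6, using a sine-weighted state of the type introduced for reference-frame transmission [18].

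Let $\mathcal K\subset L^2(\mathrm{SU}(2))$ be spanned by the matrix coefficients of highest weights $0,\dots,\ell$, with the left translation action. It has level $\ell$ and dimension at most $(\ell+1)^3$. With $\chi_j$ the irreducible characters, define the unit vector
$$
\xi=\sqrt{\frac2{\ell+2}}\;\sum_{j=0}^\ell\sin\Big(\frac{\pi(j+1)}{\ell+2}\Big)\chi_j .
$$
From $\chi_1\chi_j=\chi_{j-1}+\chi_{j+1}$ and $\|u-I\|^2=2-\chi_1(u)$ we obtain
$$
\int|\xi(u)|^2\,\|u-I\|^2\,du=2-2\cos\frac\pi{\ell+2}\le\frac{\pi^2}{\ell^2}.
$$

Let $b<4$ be the first positive zero of the Bessel function $J_1$, and put $h(g)=e^{ib\operatorname{tr}(g)/2}$. Then $\int h=2J_1(b)/b=0$, and $|h(gu)-h(g)|\le4\|u-I\|$.

Let $A$ be the compression to $\mathcal K$ of multiplication by $h$, so that $\|A\|\le1$. Its expectation in the translate of $\xi$ by $g$ is
$$
F(g)=\int|\xi(u)|^2h(gu)\,du .
$$
This function has mean zero. Since $|h|=1$, for every $g$ we have
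$$
|F(g)|\ge\operatorname{Re}\overline{h(g)}F(g)=1-\frac12\int|\xi(u)|^2|h(gu)-h(g)|^2\,du\ge1-\frac{80}{\ell^2}\ge e^{-160/\ell^2},
$$
where the last step uses $\ell\ge13$.

On $\mathcal K^{\otimes r}$ take the state $\xi^{\otimes r}$. The Hermitian real and imaginary parts of $A^{\otimes r}$ are contractions. Their cost functions are the real and imaginary parts of $\prod_iF(g_i)$. One of these has mean square at least $\frac12e^{-320r/\ell^2}$, and we take the corresponding observable as $\mathcal M$.

This cost function has mean zero in each variable separately. Thus $w_\mu\ne0$ requires all $r$ components of $\mu$ to be nontrivial, and then $d_\mu\ge2^r$.

Finally, let $X=\operatorname{diag}(i,-i)/\ell$ in the first factor, so that $\|H\|=1$. If the first component of $\mu$ has highest weight $j\ge1$, then $\kappa_\mu=j(j+2)/(3\ell^2)\ge\ell^{-2}$. Proposition 2.2 gives $\mathrm{Var}\ge\ell^{-2}\sum_\mu w_\mu$. ∎
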